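\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the joint distribution of Chatterjee's and Spearman's correlations under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2024) showed that Spearman's correlation and the two directed Chatterjee correlations are jointly asymptotically normal when the variables are independent. We remove the independence assumption. First, for every bivariate distribution with continuous margins, we prove a joint normal approximation with an explicit covariance matrix. Spearman's correlation may be replaced by Kendall's tau or by any vector of asymptotically linear statistics. Second, we study the only term of this matrix that depends on the sample size, which links the two Chatterjee correlations. It has an explicit limit whenever the copula gives no mass to purely unrectifiable sets of finite length. Without this condition, the joint limit can fail to exist even though every marginal limit exists. Finally, we give a covariance estimator that is consistent in all cases, and we derive the null distribution of the multivariate combined tests, which Zhang left open.
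\end{abstract}

\section{Introduction}
Suppose that $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $Z=(X,Y)$ with continuous margins. All the correlations considered here are functions of the ranks. We therefore take both margins to be uniform on $[0,1]$, and write $\mu$ for the law of $Z$.

Sort the sample by its $X$-values, and let $R_i$ be the $Y$-rank of the $i$th point. The correlations of Chatterjee \cite{chatterjee} and Spearman are
\[
\xi_n(X,Y)=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1},\qquad
S_n=1-\frac{6\sum_{i=1}^n(i-R_i)^2}{n(n^2-1)}.
\]
With $G_x(t)=P(Y\le t\mid X=x)$, the first one estimates the measure of Dette, Siburg \& Stoimenov \cite{dss},
\[
\xi(X,Y)=1-6\int_0^1\!\!\int_0^1G_x(t)[1-G_x(t)]\,dx\,dt .
\]
Chatterjee's correlation responds well to oscillating relationships, and Spearman's to monotone ones. Building on \cite{Zhang23,Zhang24a}, Zhang \cite{Zhang24} combined them in the symmetric statistic
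\[
\widetilde I^S_n=\max\{|S_n|,\ \sqrt{5/2}\,\xi_n(X,Y),\ \sqrt{5/2}\,\xi_n(Y,X)\}.
\]
The main theorem of \cite{Zhang24} states that, for independent $X$ and $Y$,
\begin{equation}\label{null}
\sqrt n\,[S_n,\ \xi_n(X,Y),\ \xi_n(Y,X)]^\top\xrightarrow{d}N[0,\diag(1,2/5,2/5)].
\end{equation}
Analogous results are given there for Kendall's correlation $\tau_n$ and the quadrant correlation $Q_n$. Related results under independence include the central limit theorem of Chatterjee \& Diaconis \cite{CD} for local statistics of a permutation and its inverse, and the moderate deviations of Liu, Shao \& Xu \cite{LSX}.

Under dependence, a single Chatterjee correlation is well understood. Lin \& Han \cite{LinHan} proved its asymptotic normality for continuous distributions and estimated its variance. Kroll \cite{Kroll} removed the continuity assumption. Chhaibi, Gamboa \& Pellegrini \cite{CGP} derived the limiting variance by martingale methods, and Dette \& Han \cite{DetteHan} compared it with the efficiency bound. These results involve one ordering of the sample. Ansari \& Fuchs \cite{AF} obtained normal approximations for certain combinations of nearest neighbor coefficients built on different graphs. They standardize by the unknown finite-sample variance and assume a nondegeneracy condition. To our knowledge, the counterpart of (\ref{null}) under dependence has not been determined. It is needed to describe $\widetilde I_n^S$ under an alternative, to form simultaneous confidence regions, and to compare the two directions of dependence.

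This paper determines that counterpart for every $\mu$. The answer differs from the one for a single coefficient: a joint normal approximation always holds, but the existence of a joint limit depends on the fine geometry of $\mu$. Section 2 states the results, Section 3 works out two examples, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Method}
\subsection{Extension to dependent variables}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. Put $e_y(t)=\one\{y\le t\}$ and $H_y(t)=P(X\le t\mid Y=y)$, and define the residuals
\[
\eps(x,y)=e_y-G_x,\qquad \delta(x,y)=e_x-H_y .
\]
They have norm at most 1, and $E[\eps(Z)\mid X]=E[\delta(Z)\mid Y]=0$. We write $\eps_i=\eps(Z_i)$ and $\delta_i=\delta(Z_i)$. Let
\begin{gather*}
b_1(t)=2\int_0^1G_x(t)[1-G_x(t)]\,dx,\qquad \phi_1(x,y)=-6\|\eps(x,y)\|^2-3b_1(y),\\
v_1=\int_{[0,1]^3}[G_x(s\wedge t)-G_x(s)G_x(t)]^2\,ds\,dt\,dx,
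\end{gather*}
and define $b_2,\phi_2,v_2$ by exchanging the roles of $X$ and $Y$. Finally, let $\cE_1$ and $\cE_2$ be the sets of pairs $\{i,j\}$ with consecutive $X$-ranks and consecutive $Y$-ranks, respectively, and put
\[
D_1=\sum_{\{i,j\}\in\cE_1}\langle\eps_i,\eps_j\rangle,\qquad
D_2=\sum_{\{i,j\}\in\cE_2}\langle\delta_i,\delta_j\rangle .
\]

Our starting point is a variant of the representations of Angus \cite{angus} and Lin \& Han \cite{LinHan}, written so that its two parts are uncorrelated (proof in Appendix A.2).

\begin{Lem}\label{lem1}
For every $\mu$,
\[
\sqrt n\,[\xi_n(X,Y)-E\xi_n(X,Y)]=\frac1{\sqrt n}\sum_{i=1}^n[\phi_1(Z_i)-E\phi_1(Z)]+\frac{6D_1}{\sqrt n}+o_{L^2}(1).
\]
Moreover, $\sqrt n\,[E\xi_n(X,Y)-\xi(X,Y)]\to0$ if and only if
\begin{equation}\label{bias}
\omega(h):=\int_0^{1-h}\|G_{x+h}-G_x\|^2dx=o(\sqrt h)\quad\text{as }h\downarrow0.
\end{equation}
The same statements hold for $\xi_n(Y,X)$, with $\phi_2$, $D_2$ and $H$.
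\end{Lem}

The main difficulty is the covariance of $D_1$ and $D_2$. Conditioning on the $X$-values fixes $\cE_1$ but not $\cE_2$, and vice versa. Nevertheless, there is an exact formula. For a set $A$ of indices, let $\mathsf l(A)$, $\mathsf r(A)$, $\mathsf b(A)$ and $\mathsf t(A)$ index its leftmost, rightmost, bottom and top points. We call $A$ a \emph{frame} if $|A|\ge2$, its $X$-ranks are consecutive, its $Y$-ranks are consecutive, and
\[
A=\{\mathsf l(A),\mathsf r(A),\mathsf b(A),\mathsf t(A)\}.
\]
Thus a frame has two, three or four points, all on the boundary of their bounding rectangle. Let $\cF$ be the set of frames, and define
\begin{equation}\label{kappa}
\kappa_n=\frac1n\,E\sum_{A\in\cF}\langle\eps_{\mathsf l(A)},\eps_{\mathsf r(A)}\rangle\langle\delta_{\mathsf b(A)},\delta_{\mathsf t(A)}\rangle .
\end{equation}
The next two lemmas are proved in Appendices A.3 and A.4. The second shows that $D_1$ and $D_2$ never become perfectly correlated.

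\begin{Lem}\label{lem2}
For $k=1,2$, the variable $D_k$ has mean zero, is uncorrelated with $\sum_i g(Z_i)$ for every $g\in L^2(\mu)$, and satisfies $\Var(D_k)/n\to v_k$. For every $n\ge2$,
\[
\Cov(D_1,D_2)=n\kappa_n .
\]
\end{Lem}

\begin{Lem}\label{lem3}
If one of $X,Y$ is almost surely a measurable function of the other, then $v_1v_2=0$ and $\kappa_n=0$. Otherwise $\limsup_n\kappa_n^2<v_1v_2$.
\end{Lem}

In place of Spearman's correlation, we allow any statistic $T_n\in\mathbb R^d$ such that
\begin{equation}\label{AL}
\sqrt n\,(T_n-T)=\frac1{\sqrt n}\sum_{i=1}^n[f(Z_i)-Ef(Z)]+o_P(1),\qquad E|f(Z)|^2<\infty,
\end{equation}
for a constant $T$. The case $d=0$, in which $T_n$ is absent, is included. Up to $O(1/n)$, both $S_n$ and $\tau_n$ are $U$-statistics with bounded kernels. By Hoeffding's projection \cite{Hoeffding}, they satisfy (\ref{AL}) for every $\mu$, with
\begin{align*}
f_S(x,y)&=12\big(xy+E[Y\one\{X\ge x\}]+E[X\one\{Y\ge y\}]\big),\\
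f_\tau(x,y)&=2E\sgn[(x-X)(y-Y)].
\end{align*}
Also, $(Q_n+1)/4$ is, up to $O(1/n)$, the empirical distribution function at the pair of sample medians. If the distribution function of $\mu$ is differentiable at $(1/2,1/2)$ with gradient $(c_1,c_2)$, the usual linearization of the medians gives (\ref{AL}) for $Q_n$, with
\[
f_Q(x,y)=4\big(\one\{x\le\tfrac12,\,y\le\tfrac12\}-c_1\one\{x\le\tfrac12\}-c_2\one\{y\le\tfrac12\}\big).
\]

We can now state our main theorem (proof in Appendix A.5).

\begin{Thm}\label{thm1}
Let $\mu$ be arbitrary, let $T_n$ satisfy (\ref{AL}), and put
\[
W_n=\sqrt n\begin{bmatrix}T_n-T\\ \xi_n(X,Y)-E\xi_n(X,Y)\\ \xi_n(Y,X)-E\xi_n(Y,X)\end{bmatrix},\qquad
\Sigma_n=\Cov\begin{bmatrix}f(Z)\\ \phi_1(Z)\\ \phi_2(Z)\end{bmatrix}
+36\begin{pmatrix}0&0&0\\0&v_1&\kappa_n\\0&\kappa_n&v_2\end{pmatrix}.
\]
\begin{itemize}
\item[(a)] For all large $n$, $\Sigma_n$ is positive semidefinite. For every bounded continuous function $\psi$,
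\[
E\psi(W_n)-\int\psi\,dN(0,\Sigma_n)\to0 .
\]
\item[(b)] $W_n$ converges in distribution if and only if $\kappa_n$ converges.
\item[(c)] If $\Cov f(Z)$ is nonsingular and neither of $X,Y$ is almost surely a measurable function of the other, then the smallest eigenvalue of $\Sigma_n$ has a positive lower limit.
\end{itemize}
\end{Thm}

By Lemma \ref{lem1}, the two expectations in $W_n$ can be replaced by $\xi(X,Y)$ and $\xi(Y,X)$ exactly when (\ref{bias}) holds for both $G$ and $H$.

\subsection{Existence of the joint limit}
For $z=(x,y)$, let $B(z,r)$ be the closed square with center $z$ and side $2r$, and put
\[
p(z)=P(Y=y\mid X=x),\qquad q(z)=P(X=x\mid Y=y),\qquad w(z)=\|\eps(z)\|^2\|\delta(z)\|^2 .
\]
Call a set \emph{monotone} if $(x-x')(y-y')$ is nonnegative for all pairs of its points, or nonpositive for all pairs. Among the countable unions of compact monotone sets, let $\Gamma$ be one of largest $\mu$-measure. It is unique up to $\mu$-null sets. The \emph{length} of a set is its one-dimensional Hausdorff measure $\cH^1$. A set is \emph{purely unrectifiable} if it meets every Lipschitz curve in a set of length zero. The following theorem is proved in Appendix A.6.

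\begin{Thm}\label{thm2}
\begin{itemize}
\item[(a)] For every $\mu$, $\liminf_n\kappa_n\ge0$. Moreover, $\kappa_n\to0$ if and only if
\[
\int w(z)\,\mu(B(z,r))\,\mu(dz)=o(r)\quad\text{as }r\downarrow0.
\]
This holds whenever $p(Z)q(Z)=0$ almost surely, and in particular whenever $\mu$ has a density.
\item[(b)] If $\mu$ vanishes on every purely unrectifiable Borel set of finite length, then
\[
\kappa_n\to\kappa=\int_\Gamma\frac{pq}{p+q-pq}\,w\,d\mu,
\]
where $p,q>0$ $\mu$-almost everywhere on $\Gamma$. Hence $W_n\xrightarrow{d}N(0,\Sigma)$, where $\Sigma$ is $\Sigma_n$ with $\kappa$ in place of $\kappa_n$.
\end{itemize}
\end{Thm}

Part (b) covers every mixture of a distribution with a density and a distribution carried by countably many Lipschitz curves, such as the Fr\'echet and Marshall-Olkin copulas. No smoothness of the density is required.

These results give the law of the combined statistic under an alternative. Take $T_n=S_n$, with population value $S$. Suppose that $W_n\xrightarrow{d}(N_0,N_1,N_2)$ and that (\ref{bias}) holds for $G$ and $H$. Let $\widetilde I^S$ be the maximum of $S$, $-S$, $\sqrt{5/2}\,\xi(X,Y)$ and $\sqrt{5/2}\,\xi(Y,X)$. Then $\sqrt n(\widetilde I_n^S-\widetilde I^S)$ converges in distribution to the largest of those variables among $N_0$, $-N_0$, $\sqrt{5/2}N_1$, $\sqrt{5/2}N_2$ whose population counterparts attain $\widetilde I^S$.

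Each coordinate of $W_n$ always has a normal limit, so one might expect the condition in Theorem \ref{thm2}(b) to be superfluous. It cannot be dropped (proof in Appendix A.7).

\begin{Thm}\label{thm3}
There is an exchangeable pair $(X,Y)$ with uniform margins such that $\sqrt n[\xi_n(X,Y)-1/4]$ and $\sqrt n[\xi_n(Y,X)-1/4]$ each converge in distribution to $N(0,3/4)$, but do not converge jointly. Both $0$ and $1/192$ are limit points of $\kappa_n$. There are no constants $c_n$ for which $\sqrt n(\widetilde I_n^S-c_n)$ converges in distribution.
\end{Thm}

\subsection{Estimation of the covariance matrix}
Inference remains possible when $\kappa_n$ oscillates, because the frames are observed. Divide the sample, sorted by $X$, into consecutive groups with sizes between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$. Let $\widehat Y_i$ be the rank of $Y_i$ divided by $n$. Let $\widehat\eps_i$ be $e_{\widehat Y_i}$ minus the average of $e_{\widehat Y_j}$ over the group containing $i$. Put
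\begin{equation}\label{cross}
N_n(t)=\sum_{\{i,j\}\in\cE_1}[e_{Y_i}(t)-e_{Y_j}(t)]^2,\qquad
\widehat\phi_{1i}=-6\|\widehat\eps_i\|^2-\frac3nN_n(Y_i),
\end{equation}
and $\widehat v_1=n^{-1}\sum_{\{i,j\}\in\cE_1}\langle\widehat\eps_i,\widehat\eps_j\rangle^2$. Define $\widehat\delta_i$, $\widehat\phi_{2i}$ and $\widehat v_2$ symmetrically, and let
\[
\widehat\kappa_n=\frac1n\sum_{A\in\cF}\langle\widehat\eps_{\mathsf l(A)},\widehat\eps_{\mathsf r(A)}\rangle\langle\widehat\delta_{\mathsf b(A)},\widehat\delta_{\mathsf t(A)}\rangle .
\]
All these quantities depend only on the ranks. Let $\widehat f_i$ be estimates with $n^{-1}\sum_i|\widehat f_i-f(Z_i)|^2\xrightarrow{P}0$. For $f_S$ and $f_\tau$, the Glivenko-Cantelli theorem shows that it suffices to substitute the normalized ranks and their empirical distribution. Define $\widehat\Sigma_n$ like $\Sigma_n$, using $\widehat v_1,\widehat v_2,\widehat\kappa_n$ and the sample covariance matrix of $(\widehat f_i,\widehat\phi_{1i},\widehat\phi_{2i})$. Appendix A.8 proves the following.

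\begin{Thm}\label{thm4}
For every $\mu$, $\widehat\Sigma_n-\Sigma_n\xrightarrow{P}0$. Under the conditions of Theorem \ref{thm1}(c), $\widehat\Sigma_n$ is positive definite with probability tending to one, and
\[
\widehat\Sigma_n^{-1/2}W_n\xrightarrow{d}N(0,I_{d+2}),
\]
whether or not $W_n$ converges.
\end{Thm}

When (\ref{bias}) holds for $G$ and $H$, this yields confidence ellipsoids for $[T,\xi(X,Y),\xi(Y,X)]$ and a normal test of the hypothesis $\xi(X,Y)=\xi(Y,X)$.

\subsection{Extension to the multivariate case}
Let $\mathbf X$ and $\mathbf Y$ be random vectors whose laws have no atoms. Following \cite{survey}, set $\xi_n(\mathbf X,\mathbf Y)=\xi_n[\eta(\mathbf X),\eta(\mathbf Y)]$, where $\eta$ denotes a Borel isomorphism onto a subset of $\mathbb R$. Zhang \cite[Section 2.3]{Zhang24} combined these coefficients with the multivariate Spearman and Kendall correlations of Grothe et al.\ \cite{grothe}. His simulations suggested independence under the null hypothesis, but the joint limit was not derived, and permutations were used instead.

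Every measurable function of $(\mathbf X,\mathbf Y)$ is a measurable function of $[\eta(\mathbf X),\eta(\mathbf Y)]$. Theorem \ref{thm1} therefore applies to statistics of the original vectors, under any dependence. With the first example of Section 3, we obtain the following.

\begin{Cor}
Suppose that $\mathbf X$ and $\mathbf Y$ are independent, and that $T_n$ satisfies (\ref{AL}) with a function $f(\mathbf X,\mathbf Y)$. Then
\[
\sqrt n\,[T_n-T,\ \xi_n(\mathbf X,\mathbf Y),\ \xi_n(\mathbf Y,\mathbf X)]^\top\xrightarrow{d}N[0,\diag(\Cov f(\mathbf X,\mathbf Y),2/5,2/5)].
\]
\end{Cor}

The correlations of \cite{grothe} are smooth functions of bounded $U$-statistics, provided their population denominators are nonzero. They then satisfy (\ref{AL}), with $T=0$ under independence. If their asymptotic null variance is positive, $\sqrt n$ times the multivariate max-type statistic of \cite{Zhang24} thus has limiting tail probability $1+\Phi^2(z)-2\Phi^3(z)$ for $z\ge0$, where $\Phi$ is the standard normal distribution function.

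\section{Examples}
First, let $X$ and $Y$ be independent. Then $G_x(t)=t$, $\|\eps(x,y)\|^2=1/3-y(1-y)$ and $b_1(y)=2y(1-y)$. Hence $\phi_1$ is constant, and so is $\phi_2$. Also $v_1=v_2=\iint(s\wedge t-st)^2ds\,dt=1/90$, $\kappa_n\to0$ and $\omega=0$. The limiting covariance matrix is $\diag(\Cov f(Z),2/5,2/5)$. The variances of $f_S$, $f_\tau$ and $f_Q$ are $1$, $4/9$ and $1$, so we recover Theorems 1 and 2 of \cite{Zhang24}.

Second, let $Y=X$ with probability $\lambda\in(0,1)$, and let $Y$ be independent of $X$ otherwise. Then $G_x(t)=\lambda e_x(t)+(1-\lambda)t$, so $\omega(h)\le h$ and (\ref{bias}) holds. We may take $\Gamma$ to be the diagonal, on which $p=q=\lambda$ and $w(x,x)=(1-\lambda)^4[1/3-x(1-x)]^2$. Theorem \ref{thm2} gives
\[
\kappa=\frac{\lambda^2(1-\lambda)^4}{30(2-\lambda)}>0 .
\]
The covariance formula that is valid for all densities therefore needs a correction even in this simple model.

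\section{Discussion and conclusions}
Under dependence, the two Chatterjee correlations are linked in two ways. Their linear parts $\phi_1$ and $\phi_2$ may be correlated with each other and with the classical rank correlations. In addition, $D_1$ and $D_2$ are correlated through points that are close in both orderings. This second effect vanishes asymptotically for densities, has an explicit limit on curves, and can oscillate on unrectifiable sets. Studentization handles all three situations at once.

Our results have some limitations. As in \cite{Zhang24}, and unlike the marginal result of \cite{Kroll}, ties are excluded. The distribution is fixed, no rate of convergence is claimed, and we have not studied $\widehat\Sigma_n$ in small samples. Finally, the geometric condition of Theorem \ref{thm2}(b) is shown only to be sufficient. The exact criterion for a joint limit is Theorem \ref{thm1}(b).

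\section*{Appendix}
\subsection*{A.1. Preliminaries}
We ignore the null event of ties, and $C$ denotes constants that do not depend on $n$. We use two forms of the Efron-Stein inequality \cite[Theorem 3.1]{BLM}. If resampling one observation changes a statistic $F$ by at most $c$, then $\Var F\le nc^2$. If $F$ is symmetric and $F'$ is any function of $Z_1,\dots,Z_{n-1}$, then
\begin{equation}\label{ES}
\Var F\le nE(F-F')^2 .
\end{equation}

Let $\mathcal S$ be the family of sets of two, three or four indices with consecutive $X$-ranks. It contains $\cE_1$ and $\cF$. Each index belongs to at most nine sets of $\mathcal S$, and is leftmost in at most three. In particular, $|\kappa_n|\le3$. Each gap between consecutive $X$-values is spanned by at most six sets of $\mathcal S$, so their widths sum to at most 6. By symmetry, the heights of all frames also sum to at most 6.

For bounded measurable functions $g$ with values in a separable Hilbert space, defined on $[0,1]$ and $[0,1]^2$ respectively, we claim that
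\begin{align}
E\sum_{A\in\mathcal S}\max_{i,j\in A}\|g(X_i)-g(X_j)\|&=o(n),\label{ap1}\\
E\sum_{A\in\cF}\max_{i,j\in A}\|g(Z_i)-g(Z_j)\|&=o(n).\label{ap2}
\end{align}
For Lipschitz $g$, both sums are bounded by the preceding remarks. Replacing $g$ by $g'$ changes either expectation by at most $18nE\|g-g'\|$. Since Lipschitz functions are dense in $L^1$, the claims follow. Approximation arguments of this kind are used in \cite{chatterjee}.

Let $\theta_n(z)\in[0,3]$ be the expected number of frames with $\mathsf l(A)=1$, given $Z_1=z$. By exchangeability,
\begin{equation}\label{theta}
\frac1nE\sum_{A\in\cF}g(Z_{\mathsf l(A)})=\int g\,\theta_n\,d\mu
\end{equation}
for bounded real $g$. By (\ref{ap2}), replacing $\mathsf l(A)$ by another member of $A$, or averaging over $A$, changes the left side by $o(1)$. Applying (\ref{ap2}) to $\eps$ and $\delta$ in (\ref{kappa}) gives
\begin{equation}\label{kt}
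\kappa_n=\int w\,\theta_n\,d\mu+o(1).
\end{equation}

\subsection*{A.2. Proof of Lemma \ref{lem1}}
Recall $N_n$ from (\ref{cross}), and put
\[
L_n=\frac1n\sum_{k=1}^nN_n(Y_k),\qquad \gamma_n=\frac1nE\sum_{\{i,j\}\in\cE_1}\|G_{X_i}-G_{X_j}\|^2 .
\]
By (\ref{ap1}), $\gamma_n\to0$. The ranks of $Y_i$ and $Y_j$ differ by $\sum_k[e_{Y_i}(Y_k)-e_{Y_j}(Y_k)]^2$, so
\begin{equation}\label{xiL}
\xi_n(X,Y)=1-3L_n/n+O(n^{-2}).
\end{equation}

\emph{Step 1: the mean of $N_n$.} Condition on the $X$-values and use the identity $a(1-b)+b(1-a)=a(1-a)+b(1-b)+(a-b)^2$. All but two indices belong to two pairs of $\cE_1$. Hence, uniformly in $t$,
\begin{equation}\label{EN}
EN_n(t)=nb_1(t)+E\sum_{\{i,j\}\in\cE_1}[G_{X_i}(t)-G_{X_j}(t)]^2+O(1).
\end{equation}
The Efron-Stein inequality gives $\Var N_n(t)\le Cn$. Since $N_n/n$ and $b_1$ are bounded, it follows that $E\|N_n/n-b_1\|^2\to0$.

Let $N_{n-1}$ be computed from the first $n-1$ observations. Then $\Delta=N_n-N_{n-1}$ is a signed sum of at most three indicators of intervals. As $Y_n$ is uniform and independent of $N_{n-1}$,
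\begin{equation}\label{Nb}
E[N_{n-1}(Y_n)/n-b_1(Y_n)]^2\to0,\qquad E[N_n(Y_n)/n-b_1(Y_n)]^2\to0 .
\end{equation}

\emph{Step 2: removing the ranks.} Put
\[
F=L_n-\int_0^1 N_n-\sum_{k\le n}b_1(Y_k),\qquad
F'=\frac1n\sum_{k<n}N_{n-1}(Y_k)-\int_0^1 N_{n-1}-\sum_{k<n}b_1(Y_k).
\]
Then
\[
F-F'=\Big[\frac{N_{n-1}(Y_n)}n-b_1(Y_n)\Big]+\Big[\frac1n\sum_{k\le n}\Delta(Y_k)-\int_0^1\Delta\Big].
\]
The first bracket tends to zero in $L^2$ by (\ref{Nb}). The second is bounded by six times the Kolmogorov distance between the empirical law of the $Y_k$ and the uniform law, so it also tends to zero in $L^2$. By (\ref{ES}), $\Var F=o(n)$.

\emph{Step 3: passing to residuals.} Let $r_{ij}=\|e_{Y_i}-e_{Y_j}\|^2-\|\eps_i-\eps_j\|^2$. Then $|r_{ij}|\le3\|G_{X_i}-G_{X_j}\|$ and
\[
\int_0^1N_n=2\sum_{i=1}^n\|\eps_i\|^2-2D_1+\sum_{\{i,j\}\in\cE_1}r_{ij}+O(1).
\]
Deleting $Z_n$ removes at most two pairs and may join their other endpoints. By the triangle inequality, this changes $\sum r_{ij}$ by at most $6\sum_{j:\{j,n\}\in\cE_1}\|G_{X_j}-G_{X_n}\|$. By exchangeability, the mean square of this bound is at most $C\gamma_n$. So (\ref{ES}) gives $\Var(\sum r_{ij})=o(n)$. Together with Step 2 and (\ref{xiL}), this proves the representation.

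\emph{Step 4: the bias.} We have $EL_n=EN_n(Y_n)=E\int N_{n-1}+O(1)=E\int N_n+O(1)$. Since $3\int b_1=1-\xi(X,Y)$, equations (\ref{xiL}) and (\ref{EN}) give
\[
E\xi_n(X,Y)=\xi(X,Y)-3\gamma_n+O(1/n).
\]
Two $X$-values at distance $h$ are consecutive with probability $(1-h)^{n-2}$, so
\[
\gamma_n=(n-1)\int_0^1(1-h)^{n-2}\omega(h)\,dh .
\]
Thus (\ref{bias}) implies $\gamma_n=o(n^{-1/2})$. Conversely, $n\int_0^{1/n}\omega\le C\gamma_n$, so $\gamma_n=o(n^{-1/2})$ implies $h^{-1}\int_0^h\omega=o(\sqrt h)$. Averaging the inequality $\omega(h)\le2\omega(s)+2\omega(h-s)$ over $s\in(0,h)$ gives $\omega(h)\le4h^{-1}\int_0^h\omega$, and (\ref{bias}) follows. \qed

\subsection*{A.3. Proof of Lemma \ref{lem2}}
Given the $X$-values, $\cE_1$ is fixed and the $\eps_i$ are independent and centered. Hence $ED_1=0$. Every pair contains an index different from a given $m$, so $E[D_1g(Z_m)]=0$. For the same reason, distinct terms of $D_1$ are uncorrelated. Writing $c_x(s,t)=G_x(s\wedge t)-G_x(s)G_x(t)$ for the conditional covariance function of $\eps$, we obtain
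\[
ED_1^2=E\sum_{\{i,j\}\in\cE_1}\iint c_{X_i}(s,t)c_{X_j}(s,t)\,ds\,dt=nv_1+o(n)
\]
by (\ref{ap1}). The statements for $D_2$ follow by symmetry.

Now expand $D_1D_2$ as a sum over ordered pairs $(i,j)$ and $(k,l)$, with $i\ne j$ and $k\ne l$. Put $A=\{i,j,k,l\}$, $A_1=\{i,j\}\setminus\{k,l\}$ and $A_2=\{k,l\}\setminus\{i,j\}$. Let $I$ and $J$ be the intervals $(X_i,X_j)$ and $(Y_k,Y_l)$. The corresponding term is
\begin{multline*}
\langle\eps_i,\eps_j\rangle\langle\delta_k,\delta_l\rangle\,\one\{X_i<X_j,\ Y_k<Y_l\}\prod_{m\notin A}\one\{X_m\notin I,\ Y_m\notin J\}\\
\times\prod_{m\in A_1}\one\{Y_m\notin J\}\prod_{m\in A_2}\one\{X_m\notin I\}.
\end{multline*}
For $m\in A_1$, the variable $Y_m$ enters only through $\eps_m\one\{Y_m\notin J\}$, and the term is linear in this vector. Given all coordinates other than $Y_m$, the mean of $\eps_m$ is zero. We may therefore replace $\one\{Y_m\notin J\}$ by $-\one\{Y_m\in J\}$ without changing the expectation. Likewise, for $m\in A_2$, we may replace $\one\{X_m\notin I\}$ by $-\one\{X_m\in I\}$.

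Make these replacements one at a time. Since $|A_1|=|A_2|$, the signs cancel. The resulting product of indicators equals one exactly when $A$ is a frame with $(\mathsf l,\mathsf r,\mathsf b,\mathsf t)=(i,j,k,l)$. Summing gives $E(D_1D_2)=n\kappa_n$. \qed

\subsection*{A.4. Proof of Lemma \ref{lem3}}
The number $v_1$ is the expected squared Hilbert-Schmidt norm of the conditional covariance operator of $\eps(Z)$ given $X$. So $v_1=0$ if and only if $\eps(Z)=0$ almost surely, that is, if and only if $Y$ is almost surely a function of $X$. In that case $\kappa_n=0$. The same holds for $v_2$. From now on, assume $v_1v_2>0$.

Let $\pi(s)=s+s^2+s^3$. We first show, for any $\mu$ and any bounded measurable $g\ge0$, that
\begin{equation}\label{atom}
\limsup_n\int g\,\theta_n\,d\mu\le\min\Big\{\int g\,\pi(p)\,d\mu,\ \int g\,\pi(q)\,d\mu\Big\}.
\end{equation}
Fix $h>0$, and put $p_h(x,y)=P(|Y-y|\le2h\mid X=x)$. For all $x,x',y$,
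\begin{equation}\label{ph}
P(|Y-y|\le h\mid X=x')\le\frac1h\int_h^{2h}[G_{x'}(y+t)-G_{x'}(y-t)]\,dt\le p_h(x,y)+\frac{\|G_{x'}-G_x\|}h .
\end{equation}
At most $6/h$ frames have height greater than $h$. Any other frame with $k+1$ points and leftmost point $Z_i$ requires the next $k$ points in the $X$-order to have $Y$-values within $h$ of $Y_i$. Given all $X$-values and $Y_i$, these $k$ events are independent. By (\ref{ph}), their joint probability is at most $p_h(Z_i)^k+h^{-1}\sum_j\|G_{X_j}-G_{X_i}\|$, where $j$ runs over those $k$ points.

Sum over $i$ and $k=1,2,3$. By (\ref{ap1}) and (\ref{theta}), the left side of (\ref{atom}) is at most $\int g\,\pi(p_h)\,d\mu$. Letting $h\downarrow0$ gives the bound with $p$. The bound with $q$ follows by symmetry, after replacing $\mathsf l(A)$ by $\mathsf b(A)$ in (\ref{theta}).

By (\ref{kt}), the Cauchy-Schwarz inequality and (\ref{atom}),
\[
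\limsup_n\kappa_n^2\le u_1u_2,\qquad u_1=\int\|\eps\|^4\pi(p)\,d\mu,\quad u_2=\int\|\delta\|^4\pi(q)\,d\mu .
\]
By symmetry, it remains to show that $u_1<v_1$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $U=\langle\eps(X,Y),\eps(X,Y')\rangle$, so that $v_1=EU^2$. Given $Z$, the variable $U$ has mean zero. It equals $\|\eps\|^2$ on the event $\{Y'=Y\}$, which has probability $p$. If $p=1$, then $\eps=0$. If $p<1$, the Cauchy-Schwarz inequality on the complementary event gives
\[
E[U^2\mid Z]\ge p\|\eps\|^4+\frac{p^2\|\eps\|^4}{1-p}=\|\eps\|^4\sum_{k\ge1}p^k .
\]
Thus $v_1\ge u_1+\int\|\eps\|^4p^4d\mu$. If $u_1>0$, the last integral is positive. If $u_1=0$, then $u_1<v_1$ by assumption. \qed

\subsection*{A.5. Proof of Theorem \ref{thm1}}
Lemma \ref{lem3} shows that $\Sigma_n$ is eventually positive semidefinite. Consider any subsequence along which $\kappa_n$ converges, and let $\Sigma$ be the limit of $\Sigma_n$. We show that $W_n\xrightarrow{d}N(0,\Sigma)$ along it. Since $\kappa_n$ is bounded and different limit points give different normal laws, this proves (a) and (b).

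By Lemma \ref{lem1}, (\ref{AL}) and the Cram\'er-Wold device, it suffices to consider
\[
J=\sum_{i=1}^ng(Z_i)+a_1D_1+a_2D_2,
\]
where $g\in L^2(\mu)$ is centered and $a_1,a_2$ are constants. By Lemma \ref{lem2}, $\Var(J)/n$ converges along the subsequence to
\[
s^2=\Var g(Z)+a_1^2v_1+2a_1a_2\lim\kappa_n+a_2^2v_2 .
\]
We must show that $J/\sqrt n\xrightarrow{d}N(0,s^2)$. This is clear if $s=0$. By approximation in $L^2(\mu)$, we may assume that $g$ is bounded. As in Chatterjee's method \cite{clt}, which is used in \cite{CD,Zhang24}, the point is that second differences of $J$ are usually zero. We use this fact in a martingale argument.

Let $Z_1',\dots,Z_n'$ be an independent sample. A superscript on $J$ lists the observations that are replaced by their copies. Put
\[
d_k=E[J-J^k\mid Z_1,\dots,Z_k],\qquad V_k=E[d_k^2\mid Z_1,\dots,Z_{k-1}].
\]
The $d_k$ are martingale differences with sum $J$. Also $|d_k|\le C$ and $E\sum_kV_k=\Var J$. For $j<k$, replacing $Z_j$ by $Z_j'$ changes $V_k$ by at most
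\begin{equation}\label{second}
C\,E\big[\,|J-J^j-J^k+J^{jk}|\ \big|\ Z_1,\dots,Z_{k-1},Z_j'\big].
\end{equation}
Suppose that, in both coordinates, each of $Z_j,Z_j'$ is separated from each of $Z_k,Z_k'$ by one of $Z_{k+1},\dots,Z_n$. Then the $j$th and $k$th points always fall in different gaps of the other $n-2$ points. Their contributions to $J$ add, and the second difference in (\ref{second}) is zero.

Among $X_k,\dots,X_n$, at most two values are not separated from a given number by another one of them. By exchangeability, $X_k$ is such a value with probability at most $2/(n-k+1)$. There are eight separation requirements of this form, and the second difference is bounded. Hence (\ref{second}) is at most $C/(n-k+1)$.

Resampling one observation therefore changes $\sum_kV_k$ by at most $C\log n$. The Efron-Stein inequality gives $\Var(\sum_kV_k)\le Cn\log^2n$, so $n^{-1}\sum_kV_k\xrightarrow{P}s^2$. A martingale array whose increments tend to zero uniformly, and whose conditional variances sum to $s^2+o_P(1)$, has the limit $N(0,s^2)$ \cite[Corollary 3.1]{HH}. This proves (a) and (b).

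For (c), let $\Sigma$ be any limit point of $\Sigma_n$, and suppose that $a^\top\Sigma a=0$. By Lemma \ref{lem3}, the lower $2\times2$ block of the second summand of $\Sigma$ is positive definite. So the last two coordinates of $a$ vanish. The others vanish because $\Cov f(Z)$ is nonsingular. Every limit point of the bounded sequence $\Sigma_n$ is thus positive definite. \qed

\subsection*{A.6. Proof of Theorem \ref{thm2}}
\emph{Step 1: frames are small.} Fix $M>0$ and condition on $Z_1=z=(x,y)$. Suppose that a frame with $\mathsf l(A)=1$ has a point outside $B(z,M/n)$. Then one of the intervals $(x,x+M/n]$, $(y,y+M/n]$ and $[y-M/n,y)$ lies in $[0,1]$ and contains the corresponding coordinate of at most two other observations. Each of these counts is binomial with parameters $n-1$ and $M/n$. So this event has probability at most $\zeta(M)+o(1)$, uniformly in $z$, where $\zeta(M)=3e^{-M}(1+M+M^2/2)$. Consequently,
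\begin{equation}\label{loc}
\theta_n(z)\le3n\mu(B(z,M/n))+3\zeta(M)+o(1).
\end{equation}

\emph{Step 2: proof of (a).} Equation (\ref{kt}) gives $\liminf\kappa_n\ge0$. The stated condition is sufficient for $\kappa_n\to0$ by (\ref{kt}) and (\ref{loc}), on letting $n\to\infty$ and then $M\to\infty$. Conversely, given $Z_1$ and $Z_2\in B(Z_1,1/n)$, the set $\{1,2\}$ is a frame with probability at least $(1-2/n)^{n-2}$. Average $w$ over each frame in (\ref{theta}), and keep only the frames with two points. This gives
\[
\kappa_n\ge\frac{n-1}2\Big(1-\frac2n\Big)^{n-2}\int w(z)\mu(B(z,1/n))\,\mu(dz)+o(1).
\]
Necessity follows for $r=1/n$, and then for all $r$ by monotonicity. If $pq=0$ almost everywhere, apply (\ref{atom}) to $w\one\{p=0\}$ and to $w\one\{p>0\}$ to obtain $\kappa_n\to0$.

\emph{Step 3: points of $\Gamma$.} Let $K$ be a compact monotone set. Reflection in the $y$-coordinate preserves frames and their leftmost points, so we may assume that $K$ is increasing. The restriction $\nu$ of $\mu$ to $K$ has marginal densities
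\[
p_K(x)=P(Z\in K\mid X=x),\qquad q_K(y)=P(Z\in K\mid Y=y).
\]
Only countably many vertical or horizontal lines meet $K$ in more than one point. Hence, for $\mu$-almost every $z=(x,y)\in K$, we have $p_K(x)=p(z)>0$ and $q_K(y)=q(z)>0$, and $x,y\in(0,1)$ are Lebesgue points of $p_K,q_K$. By the density theorem for Radon measures \cite[Corollary 2.14]{Mattila}, the relative mass of $K$ in small balls around $z$ tends to one for $\mu$-almost every $z\in K$. A ball of radius $r$ has mass at most $2r$, so for these $z$,
\begin{equation}\label{dens}
\mu(B(z,r)\setminus K)=o(r).
\end{equation}

Fix a point $z$ with all these properties, and condition on $Z_1=z$. By Step 1 and (\ref{dens}), with probability tending to one, every frame with $\mathsf l(A)=1$ has all its points in $K$. Such a frame has $\mathsf l=\mathsf b$ and $\mathsf r=\mathsf t$, so it has two points. Therefore
\begin{equation}\label{two}
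\theta_n(z)=(n-1)\int_{\{x'>x\}}[1-\Lambda(z')]^{n-2}\,\nu(dz')+o(1),
\end{equation}
where
\[
\Lambda(z')=(x'-x)+(y'-y)-\mu\big((x,x']\times(y,y']\big)
\]
is the mass of the union of the vertical and horizontal strips between $z$ and $z'=(x',y')$.

For $z'\in K$ with $x'>x$, monotonicity gives
\[
s(z'):=\nu\big((x,x']\times(y,y']\big)=\int_x^{x'}p_K=\int_y^{y'}q_K .
\]
Thus $s$ maps the restriction of $\nu$ to $\{x'>x\}$ to Lebesgue measure on an interval $(0,s_0)$, with $s_0>0$. As $s\to0$, the Lebesgue point properties give $x'-x\sim s/p(z)$ and $y'-y\sim s/q(z)$. By (\ref{dens}), the rectangle has $\mu$-mass $s+o(s)$. Hence
\[
\Lambda=s\,[1/p(z)+1/q(z)-1+o(1)]\quad\text{as }s\to0.
\]
Also $\Lambda\ge s$, so for any $c>0$ the region $s>c$ contributes $o(1)$ to (\ref{two}). It follows that
\[
\theta_n(z)\to\Big(\frac1{p(z)}+\frac1{q(z)}-1\Big)^{-1}.
\]
Since $\Gamma$ is a countable union of such sets $K$, we have $\theta_n\to pq/(p+q-pq)$ almost everywhere on $\Gamma$.

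\emph{Step 4: points outside $\Gamma$.} We use three facts from \cite[Theorems 6.9, 15.6 and 15.21]{Mattila}.
\begin{itemize}
\item[(i)] A set on which $\limsup_{r\to0}\mu(B(z,r))/r\ge c>0$ has finite length.
\item[(ii)] A Borel set of finite length is the union of a rectifiable Borel set and a purely unrectifiable Borel set.
\item[(iii)] A rectifiable set is covered by countably many $C^1$ curves, up to a set of length zero.
\end{itemize}
Sets of length zero are $\mu$-null, because their projections are Lebesgue-null. On a $C^1$ curve, the points with a vertical tangent project to a null set on the $x$-axis by Sard's theorem, so they are $\mu$-null. The same holds for horizontal tangents. The rest of the curve is a countable union of compact monotone arcs. By the maximality of $\Gamma$, every rectifiable set therefore lies in $\Gamma$ up to a $\mu$-null set.

Apply (i) and (ii) to $\{z\notin\Gamma:\limsup_{r\to0}\mu(B(z,r))/r\ge1/k\}$, for $k=1,2,\dots$. Its rectifiable part is $\mu$-null by the last paragraph, and its purely unrectifiable part is $\mu$-null by assumption. So $\mu(B(z,r))=o(r)$ for almost every $z\notin\Gamma$, and (\ref{loc}) gives $\theta_n(z)\to0$ there. Part (b) now follows from Step 3, (\ref{kt}) and bounded convergence. \qed

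\subsection*{A.7. Proof of Theorem \ref{thm3}}
We permute binary digits so that $\mu$ resembles a union of line segments at some scales and is spread out at others. Scale-dependent behavior of permutations is studied in a different setting by Bevan \cite{Bevan}.

Put $m_k=5^k$ for $k\ge1$. Let $\sigma$ be the permutation of the positive integers that reverses each block $\{m_k-k+1,\dots,m_k+k\}$ and fixes all other integers. For $u=\sum_iu_i2^{-i}$ in binary, let $\Psi(u)=\sum_iu_{\sigma(i)}2^{-i}$. Outside a null set, $\Psi$ is an involution that preserves Lebesgue measure. Let $U$ be uniform on $[0,1]$, let $\alpha,\beta$ be fair $\{0,1\}$-valued variables, all three independent, and set
\[
X=\frac{\alpha+U}2,\qquad Y=\frac{\beta+\Psi(U)}2 .
\]
This pair is exchangeable and has uniform margins.

\emph{Step 1: the marginal limits.} With $u=2x\bmod1$, we have $G_x=[e_{\Psi(u)/2}+e_{(1+\Psi(u))/2}]/2$. So $\eps(Z)$ is $\pm1/2$ times the indicator of an interval of length $1/2$ determined by $X$. It follows that
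\[
\|\eps\|^2=\|\delta\|^2=\tfrac18,\qquad w=v_1=v_2=\tfrac1{64},\qquad b_1(t)=\min(t,1-t),\qquad\xi(X,Y)=\tfrac14 .
\]
The limiting variance of each Chatterjee coordinate of $W_n$ is $9/48+36/64=3/4$.

We next check (\ref{bias}). Since $\sigma(i)/i\to1$, if $x$ and $x'$ first differ in digit $j$, then $\|G_x-G_{x'}\|^2\le|\Psi(u)-\Psi(u')|\le C2^{-3j/4}$. For $x'=x+h$, this requires $2^j\le2/h$, and it occurs on a set of $x$ of measure at most $2^jh$. Hence $\omega(h)\le Ch\sum_{2^j\le2/h}2^{j/4}\le Ch^{3/4}$. The marginal limits follow from Lemma \ref{lem1} and Theorem \ref{thm1}.

\emph{Step 2: the sample sizes $n=2^{m_k}$.} Membership of $Z$ in a dyadic square of side $1/(2n)$ determines the digits of $U$ in positions $i$ and $\sigma(i)$ for all $i\le m_k$. These are the first $m_k+k$ positions, so the square has mass at most $2^{-k}/n$. For each fixed $M$, we get $\sup_zn\mu(B(z,M/n))\to0$. By (\ref{kt}) and (\ref{loc}), $\kappa_n\to0$ along this sequence.

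\emph{Step 3: the sample sizes $n=4^{m_k}$.} Put $L=m_k+k$ and $L'=m_{k+1}-k-1$. Call the dyadic intervals of length $2^{-L}$ cells. Their number is $2^L=o(n)$. The permutation $\sigma$ maps $\{1,\dots,L\}$ onto itself, so $\Psi$ permutes the cells. It also fixes $L+1,\dots,L'$. The probability that two of $U_1,\dots,U_n$ share their first $L'$ digits is at most $n^22^{-L'}=2^{k+1-m_k}\to0$. Outside this event, $\Psi$ preserves the order of the sample values within each cell. We condition on such values $U_1,\dots,U_n$.

Only $O(2^L)$ frames span a multiple of $2^{-L-1}$ in either coordinate. In any other frame, all points have the same label $(\alpha,\beta)$ and have their $U$-values in the same cell. These points are increasing, so there are two of them. Two points with the same label and the same cell form a frame exactly when no point between them in the $U$-order shares their $\alpha$ or their $\beta$.

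For each point, consider the first later point of its cell that shares its $\alpha$ or its $\beta$. Such a point exists, except for at most two points per cell. Given that it exists, it shares both $\alpha$ and $\beta$ with probability $1/3$. Hence $E|\cF|=n/3+o(n)$. By (\ref{theta}) and (\ref{kt}), $\kappa_n\to\frac13\cdot\frac1{64}=\frac1{192}$ along this sequence. Theorem \ref{thm1}(b) now rules out joint convergence.

\emph{Step 4: the combined statistic.} The population Spearman correlation is $S=3\Cov[U,\Psi(U)]$, so $|S|\le1/4<\sqrt{5/2}/4$. With probability tending to one, $\widetilde I_n^S$ is therefore $\sqrt{5/2}$ times the larger Chatterjee correlation. The maximum of a centered normal pair with variances $3/4$ and covariance $c$ has second moment $3/4$ and mean $\sqrt{(3/4-c)/\pi}$. Along our two sequences, the values of $c$ differ by $36/192$. So the two limit laws of $\sqrt n(\widetilde I_n^S-\sqrt{5/2}/4)$ have different variances. If some other centering gave convergence, these laws would be translates of each other, which is impossible. \qed

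\subsection*{A.8. Proof of Theorem \ref{thm4}}
We first show that
\begin{equation}\label{res}
\frac1n\sum_{i=1}^nE\|\widehat\eps_i-\eps_i\|\to0 .
\end{equation}
Replacing every $\widehat Y_j$ by $Y_j$ changes $\widehat\eps_i$ by at most $2\max_j|\widehat Y_j-Y_j|^{1/2}$, which tends to zero in mean. After this replacement, $\widehat\eps_i-\eps_i=(G_{X_i}-\overline G_i)-\overline\eps_i$, where the bars denote averages of $G_{X_j}$ and $\eps_j$ over the group of $i$. Conditioning on the $X$-values gives $E\|\overline\eps_i\|^2\le1/\lfloor\sqrt n\rfloor$.

Let $g:[0,1]\to L^2[0,1]$ be Lipschitz with constant $\ell$. The widths of the groups sum to at most 1, and averaging within groups does not increase a sum of norms. Hence
\[
\frac1n\sum_{i=1}^nE\|G_{X_i}-\overline G_i\|\le2E\|G_X-g(X)\|+\frac{2\ell}{\sqrt n}.
\]
The first term can be made arbitrarily small, which proves (\ref{res}). The same holds for $\widehat\delta_i$.

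By (\ref{res}), (\ref{Nb}) and boundedness, $n^{-1}\sum_i[\widehat\phi_{ki}-\phi_k(Z_i)]^2\xrightarrow{P}0$ for $k=1,2$. With the law of large numbers, this shows that the sample covariance matrix converges to the first summand of $\Sigma_n$.

Each index belongs to at most nine frames and at most two pairs of each $\cE_k$. By (\ref{res}), we may therefore use the true residuals in $\widehat v_1$, $\widehat v_2$ and $\widehat\kappa_n$, at a cost of $o_P(1)$. The resulting statistics have means $v_1+o(1)$, $v_2+o(1)$ and $\kappa_n$, by Appendix A.3 and (\ref{kappa}). Inserting or deleting a point affects only the pairs and frames that contain it or span one of its coordinates, and their number is bounded. By the Efron-Stein inequality, the three variances are $O(1/n)$. Thus $\widehat\Sigma_n-\Sigma_n\xrightarrow{P}0$.

Under the conditions of Theorem \ref{thm1}(c), every subsequence has a further subsequence along which $\Sigma_n$ tends to a positive definite matrix $\Sigma$. Along it, $W_n\xrightarrow{d}N(0,\Sigma)$ and $\widehat\Sigma_n\xrightarrow{P}\Sigma$. Slutsky's theorem gives the limit $N(0,I_{d+2})$, which does not depend on the subsequence. \qed

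\end{document}
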